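\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Eis}{\mathcal E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Quantum Constraints and Bounds on Hermitian Self-Dual Codes,\\
Linear Stabilizer Codes, and Eisenstein Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalra and Prakash used magic states to prove that a Hermitian self-dual code over $GF(4)$ of length $12m$ has minimum distance at most $4m$. We strengthen this theorem in two directions. First, we extend it from $GF(4)=\mathbb Z[\omega]/(2)$ to $\mathbb Z[\omega]/(\ell)$ for every integer $\ell\ge2$: in a Hermitian self-dual code of length $12m$, every coordinate lies in the support of a codeword of Euclidean weight at most $2m\ell$. The same proof shows that no extremal unimodular Eisenstein lattice has rank divisible by $12$. Second, over $GF(4)$ and for all sufficiently large even lengths $n$, we replace the weight $n/3$ by $0.283\,n$, again at every coordinate. Consequently every sufficiently long $GF(4)$-linear stabilizer code, degenerate or not, has distance less than $0.283\,n$.
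\end{abstract}

\section{Introduction}

Distillation of the magic state $|T\rangle$ of Bravyi and Kitaev \cite{BK} singles out the stabilizer codes that are invariant under a transversal Clifford gate $M_3$ of order three. These \emph{$M_3$-codes} \cite{Rall} correspond to linear Hermitian self-orthogonal codes over $GF(4)$ \cite{CRSS}. Probabilities computed from an $M_3$-code can therefore constrain a classical code.

For a Hermitian self-dual code of length $n$, invariant theory gives $d\le 2\lfloor n/6\rfloor+2$ \cite{MOSW}, and codes attaining this bound are called extremal. Kalra and Prakash \cite{KP} observed that an extremal code of length $12m$ would accept $|T\rangle^{\otimes 12m}$ with negative probability. Hence $d\le4m$ at these lengths. Prakash and Zurel \cite{PZ} have since derived related constraints for binary codes. Two questions arise. Is the obstruction at length $12m$ peculiar to $GF(4)$? And can quantum constraints lower the bound by a fraction of the length, rather than by $2$?

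We answer the first question by regarding $GF(4)$ as the Eisenstein integers modulo $2$. Theorem~\ref{thm:exact} states that, for every modulus $\ell\ge 2$, each coordinate of a Hermitian self-dual code of length $12m$ is covered by a codeword of Euclidean weight at most $2m\ell$. The case $\ell=2$ contains the theorem of \cite{KP}. Theorem~\ref{thm:exact} also states that a unimodular Eisenstein lattice of rank $12m$ has $12m$ linearly independent vectors of norm at most $2m$. Modular forms allow minimum norm $2m+1$ \cite{Sloane}, so no such lattice is extremal. Non-extremality was known in rank $12$ from Feit's classification \cite{Feit}, and in very large rank from negative coefficients of the extremal theta series \cite{SSP}. To our knowledge, intermediate ranks such as $24$ and $36$ were open. The recent exclusions of Kubischta and Teixeira \cite{KT} concern other levels.

For the second question, Rains \cite{Rains} lowered the asymptotic bound on $d/n$ from $1/3$ to $(3-\sqrt3)/4\approx0.317$. General linear programming bounds for classical and quantum codes \cite{Aal,AL,ZC} also apply, but we know of no published bound below $0.3$ for the codes considered here. Theorem~\ref{thm:long} states that, for all sufficiently large $n$, each coordinate of a Hermitian self-dual code over $GF(4)$ is covered by a codeword of weight less than $0.283\,n$. We follow Rains in combining several linear relations and finding the signs of their coefficients by the saddle-point method. The new input is a family of quantum inequalities for the derivatives of the weight enumerator at an imaginary argument.

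Because both theorems hold at a prescribed coordinate, they bound the distance of degenerate $M_3$-codes as well. In particular, we obtain the two distance bounds for length $12m-1$ conjectured in Section~5.1 of \cite{KP}.

Section~\ref{sec:review} fixes notation. Section~\ref{sec:constraints} derives the quantum constraints, first for qubits and then for oscillators. Section~\ref{sec:bounds} proves the two theorems and applies them to $M_3$-codes, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app} contains an elementary estimate on one explicit function.

\section{Codes, stabilizer states and lattices}\label{sec:review}

\subsection{Codes and lattices over the Eisenstein integers}

Let $\omega=e^{2\pi i/3}$, $\Eis=\mathbb Z[\omega]$, and $(v,v')=\sum_a v_a\bar v'_a$. For an integer $\ell\ge2$, a \textbf{Hermitian self-dual code} over $\Eis/(\ell)$ is a submodule $C\subset(\Eis/(\ell))^n$ with $C=C^\perp$. The \textbf{Euclidean weight} of a word is the least value of $(v,v)$ over its lifts $v\in\Eis^n$. For a prime $\ell\equiv2\pmod3$ the alphabet is $GF(\ell^2)$. For $\ell=2$ the Euclidean weight is the Hamming weight $\wt$. A word $c$ \textbf{covers} the coordinate $a$ if $c_a\ne0$.

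A \textbf{unimodular Eisenstein lattice} of rank $n$ is an $\Eis$-lattice $L\subset\mathbb C^n$ with $L=\{v:(v,L)\subset\Eis\}$. The norm of $v$ is $(v,v)$. Every self-dual code gives such a lattice,
\begin{equation}\label{eq:constrA}
L_C=\ell^{-1/2}\{v\in\Eis^n: v\bmod \ell\in C\}.
\end{equation}
Write $q=e^{2\pi i\tau}$, $\Theta=\sum_{v\in L}q^{(v,v)}$, and
\[
\theta=\sum_{v\in\Eis}q^{|v|^2}=1+6q+\cdots,\qquad
\Delta=q\prod_{l\ge1}(1-q^l)^6(1-q^{3l})^6 .
\]
The analogue of Gleason's theorem \cite{Sloane,Queb} states that, for some real numbers $c_j$,
\begin{equation}\label{eq:gleason}
\Theta=\sum_{j=0}^{\lfloor n/6\rfloor}c_j\,\theta^{n-6j}\Delta^j .
\end{equation}
We write $[q^l]$ for extraction of a coefficient, and $D=q\,d/dq$.

\subsection{$M_3$-states and marked weight enumerators}

Let $C$ be Hermitian self-dual over $GF(4)$, of length $n=2N$. All its weights are even. We split its weight enumerator according to the first coordinate,
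\[
A(t)=\sum_{c\in C,\;c_1=0}t^{\wt(c)/2}=\sum_\nu A_\nu t^\nu,\qquad
B(t)=\sum_{c\in C,\;c_1\ne0}t^{\wt(c)/2}=\sum_\nu B_\nu t^\nu,
\]
and put
\[
f=1+3t,\qquad x(t)=\frac{27t(1-t)^2}{f^3},\qquad\text{so that}\quad
x'(t)=\frac{27(1-t)(1-9t)}{f^4}.
\]
Thus $x$ increases from $0$ to $1$ on $[0,1/9]$, decreases to $0$ on $[1/9,1]$, and increases towards $1$ on $[1,\infty)$.

Replacing $0,1,\omega,\omega^2$ by $I,X,Z,Y$ turns the codewords $c$ into commuting Pauli operators $P_c$. The signed operators $i^{\wt(c)}P_c$ form a group; these are the signs of Rall's rule \cite{Rall}. Indeed $i^{\wt(c)}P_c=P_{\omega c}P_{\omega^2c}$. Conjugation by $M_3^{\otimes n}$ permutes $X,Y,Z$ cyclically, so the sign in $P_cP_{c'}=\pm P_{c+c'}$ is the same for both of these factors and cancels. We denote the state stabilized by this group by $|\psi\rangle$.

\section{Quantum constraints}\label{sec:constraints}

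\subsection{Constraints on weight enumerators}

Measure $(X+Y+Z)/\sqrt3$ on each qubit of $|\psi\rangle$. Let $z_1,\dots,z_n\in\{\pm1\}$ be the outcomes and put $s=(z_1+\dots+z_n)/6$. Let $T_l$ and $U_l$ be the Chebyshev polynomials, with $U_{-1}=0$.

\begin{lemma}\label{lem:FG}
With probability one, $s$ is an integer. The polynomials
\[
F(x)=\mathbb E\,T_{|s|}(1-2x),\qquad
G(x)=\mathbb E\big[z_1\sgn(s)\,U_{|s|-1}(1-2x)\big]
\]
satisfy
\begin{equation}\label{eq:FG}
F(x(t))=\frac{A+B}{f^{N}},\qquad
t\,x'(t)\,G(x(t))=\frac{3(3tA-B)}{2f^{N+1}} .
\end{equation}
\end{lemma}

\begin{proof}
For $c\in GF(4)^n$, the expectation of $i^{\wt(c)}P_c$ in $|\psi\rangle$ is $1$ if $c\in C$ and $0$ otherwise. Expanding a product of single-qubit rotations therefore gives
\begin{equation}\label{eq:char}
\mathbb E\,e^{i\sum_a\varphi_az_a}
=\sum_{c\in C}\ \prod_{c_a=0}\cos\varphi_a\prod_{c_a\ne0}\frac{\sin\varphi_a}{\sqrt3}.
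\end{equation}
When all $\varphi_a=\pi/3$ this reads $\mathbb E\,e^{2\pi is}=2^{-n}|C|=1$, so $s$ is an integer.

Now take all $\varphi_a=\varphi$ and $t=\frac13\tan^2\varphi$. Then $f=\cos^{-2}\varphi$ and $x=\sin^23\varphi$, so $1-2x=\cos6\varphi$. The real part of \eqref{eq:char} is the first identity. If we differentiate in $\varphi_1$ before equating the angles, we get
\[
\tan\varphi\;\mathbb E[z_1\sin6s\varphi]=(3tA-B)f^{-N}.
\]
The left side is $\tan\varphi\,\sin6\varphi\;G(x)$, and $\tan\varphi\,\sin6\varphi=\frac23f\,t\,x'(t)$.
\end{proof}

The condition of non-negative success probability in \cite{KP} says that $F(x)\ge0$ for $x\le0$. Lemma~\ref{lem:FG} controls every derivative of $F$ there as well.

\begin{lemma}\label{lem:taylor}
Fix $\eta\ge0$, and write $F=\sum_l(-1)^l\beta_l(x+\eta)^l$ and $G=\sum_l\gamma_l(x+\eta)^l$. Then
\[
\beta_l\ge0\quad(l\ge0),\qquad |\gamma_{l-1}|\le\beta_l\quad(l\ge1),\qquad
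\beta_{l+1}\le\tfrac25\beta_l\quad(l\ge n/7).
\]
\end{lemma}

\begin{proof}
The inequalities survive averaging, so fix $|s|=k\le n/6$ and let $y(\eta)=T_k(1+2\eta)$. Then $\beta_l=y^{(l)}(\eta)/l!$. This is non-negative, because $y$ has positive leading coefficient and only negative roots. Since $U_{k-1}=T_k'/k$, we have $|\gamma_{l-1}|=l\beta_l/(2k)$ for $l\le k$, and $\gamma_{l-1}=0$ for $l>k$.

Differentiating Chebyshev's equation $l$ times gives
\[
(\eta^2+\eta)y^{(l+2)}+(l+\tfrac12)(2\eta+1)y^{(l+1)}=(k^2-l^2)y^{(l)} .
\]
For $n/7\le l\le k$ it follows that $\beta_{l+1}\le(k^2/l^2-1)\beta_l\le\frac{13}{36}\beta_l$. For $l>k$ we have $\beta_{l+1}=0$.
\end{proof}

\subsection{Constraints on theta series}

For lattices we replace $|\psi\rangle$ by a Gottesman--Kitaev--Preskill state \cite{GKP}, and the magic state by the vacuum. The resulting inequality is related to the classical factorizations of theta series at points of complex multiplication \cite{RVZ}.

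\begin{lemma}\label{lem:gkp}
If $L$ is a unimodular Eisenstein lattice of rank $6M$ with $M$ even, then $c_M\ge0$ in \eqref{eq:gleason}.
\end{lemma}

\begin{proof}
The displacement operators of $n=6M$ oscillators satisfy $W(v)W(v')=e^{i\Im(v,v')}W(v+v')$ and $\langle0|W(v)|0\rangle=e^{-(v,v)/2}$. For $v\in L$ put
\[
S_v=(-1)^{(v,v)}\,W\big((2\pi/\sqrt3)^{1/2}v\big).
\]
If $(v,v')=a+b\omega$, then the product of the two displacements carries the phase $(-1)^b$, while $(v+v',v+v')-(v,v)-(v',v')=2a-b$. Hence $S_vS_{v'}=S_{v+v'}$.

We also have $\langle0|S_v|0\rangle=q_0^{(v,v)}$, where $q_0=-e^{-\pi/\sqrt3}$. Let $\Omega\subset L$ run through growing cubes with respect to a $\mathbb Z$-basis. By dominated convergence,
\[
\Theta(q_0)=\lim_\Omega\frac1{|\Omega|}\Big\|\sum_{v\in\Omega}S_v|0\rangle\Big\|^2\ge0 .
\]
The point $q_0$ corresponds to $\tau_0=\frac12+\frac i{2\sqrt3}$, for which $-1/(3\tau_0)=\tau_0-1$. The transformation law $\theta(-1/3\tau)=(\sqrt3\tau/i)\,\theta(\tau)$ forces $\theta$ to vanish there. So $\Theta(q_0)=c_M\Delta(q_0)^M$, and $\Delta(q_0)$ is real and non-zero.
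\end{proof}

The coefficient $c_M$ can be computed from any one direction in $\mathbb C^n$. For this we use harmonic theta series, as Bachoc and Venkov \cite{BV} do for extremal lattices.

\begin{lemma}\label{lem:direction}
Let $L$ be a unimodular Eisenstein lattice of rank $n=6M$. Let $u\in\mathbb C^n$ be a unit vector, and $H=\sum_{v\in L}|(v,u)|^2q^{(v,v)}$. Then
\[
[q^0]\,(\Theta\,D\log\theta-H)\,\Delta^{-M}=-c_M/6 .
\]
\end{lemma}

\begin{proof}
Write $H=\Theta_P+\frac1nD\Theta$, where $\Theta_P=\sum_v P(v)q^{(v,v)}$ and $P(v)=|(v,u)|^2-(v,v)/n$. The polynomial $P$ is harmonic of degree two, and $P(iv)=P(v)$. The dual of $L$ under the real form $\frac2{\sqrt3}\Re(\cdot,\cdot)$ is $iL$. Poisson summation thus gives
\[
\Theta_P(-1/3\tau)=-(\sqrt3\tau/i)^{n+2}\Theta_P(\tau).
\]
Since $\Delta(-1/3\tau)=(\sqrt3\tau/i)^6\Delta(\tau)$, the differential $\Theta_P\Delta^{-M}d\tau$ is invariant under $\tau\mapsto-1/3\tau$. This map reverses the arc of $|\tau|=1/\sqrt3$ from $\tau_0-1$ to $\tau_0$. The integral over that arc, which is $[q^0]\Theta_P\Delta^{-M}$, is therefore zero.

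With $\phi=\Delta/\theta^6=q+\cdots$, the remaining terms are
\[
\big(\Theta\,D\log\theta-\tfrac1nD\Theta\big)\Delta^{-M}
=-\frac1n\sum_j jc_j\,\phi^{\,j-M-1}D\phi .
\]
Only $j=M$ contributes to the constant term, and it gives $-Mc_M/n$.
\end{proof}

\section{Quantum bounds for self-dual codes and lattices}\label{sec:bounds}

\subsection{Length $12m$ and arbitrary modulus}

Put $\theta_\ell(q)=\theta(q^\ell)$ and $\theta_\infty=1$. The series $D\log\theta$ has coefficients of both signs, and the next lemma removes this difficulty.

\begin{lemma}\label{lem:positive}
For $3\le\ell\le\infty$, the series
\[
Y_\ell=\frac{\theta_\ell\,D\log\theta-D\theta_\ell}{1-7q}
\]
has constant term zero, and all its other coefficients are positive.
\end{lemma}

\begin{proof}
Let $\theta=\sum r_lq^l$ and $S_l=r_0+\dots+r_l$. Every non-zero Eisenstein integer differs by one of the six units from an Eisenstein integer of smaller norm. So $r_l\le6S_{l-1}$ for $l\ge1$, whence $S_l\le7S_{l-1}$ and $r_l\le6\cdot7^{l-1}$. In particular $(1-7q)\theta/(1-q)=1-V$, where $V$ has non-negative coefficients and $V(0)=0$. Now
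\[
\frac{D\log\theta-\frac67q}{1-7q}=\frac1{1-V}\cdot\frac{D\theta-\frac67q\theta}{1-q}.
\]
The last factor has constant term zero. For $l\ge1$ its coefficient of $q^l$ is at least $S_l-1-\frac67S_l\ge0$, because $S_l\ge7$. Thus
\[
[q^l]\,\frac{D\log\theta}{1-7q}\ge\frac6{49}\,7^l\qquad(l\ge1),
\]
and multiplication by $\theta_\ell$ can only increase these coefficients. On the other hand, for finite $\ell\ge3$,
\[
7^{-l}\,[q^l]\,\frac{D\theta_\ell}{1-7q}\le\ell\sum_{k\ge1}kr_k7^{-\ell k}
\le\frac{6\ell\,7^{-\ell}}{(1-7^{1-\ell})^2}<\frac6{49}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exact}
Let $m\ge1$.
\begin{enumerate}
\item For every integer $\ell\ge2$, each coordinate of a Hermitian self-dual code of length $12m$ over $\Eis/(\ell)$ is covered by a codeword of Euclidean weight at most $2m\ell$.
\item In a unimodular Eisenstein lattice of rank $12m$, the vectors of norm at most $2m$ span $\mathbb C^{12m}$.
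\end{enumerate}
\end{theorem}

\begin{proof}
Put $M=2m$ and suppose the assertion fails. In part 1 we may assume that it fails at the first coordinate.

\emph{Lattices, and codes with $\ell\ge3$.} For a code, take $L=L_C$ from \eqref{eq:constrA} and $u=(1,0,\dots,0)$. Every vector of $L$ of norm at most $M$ then has its first coordinate in $\sqrt\ell\,\Eis$. Since $\sqrt\ell\,u\in L$, such a vector lies in $\sqrt\ell\,\Eis u\oplus(L\cap u^\perp)$. For a lattice, take $u$ orthogonal to all vectors of norm at most $M$, and put $\ell=\infty$. In both cases, with $\Theta_\perp$ the theta series of $L\cap u^\perp$,
\[
\Theta\equiv\Theta_\perp\theta_\ell,\qquad H\equiv\Theta_\perp D\theta_\ell\pmod{q^{M+1}} .
\]
Lemma~\ref{lem:direction} gives
\begin{equation}\label{eq:cM}
-c_M/6=[q^M]\ \Theta_\perp\cdot Y_\ell\cdot(1-7q)(q/\Delta)^M .
\end{equation}
The ratio of the coefficients of $q^l$ and $q^{l-1}$ in $(1-q)^{-6M}$ is $(6M+l-1)/l$, which exceeds $7$ for $l\le M-1$. The other factors in the product for $(q/\Delta)^M$ have non-negative coefficients. So $(1-7q)(q/\Delta)^M$ has constant term $1$ and non-negative coefficients through degree $M-1$. By Lemma~\ref{lem:positive}, the right side of \eqref{eq:cM} is positive. This contradicts Lemma~\ref{lem:gkp}.

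\emph{Codes with $\ell=2$.} Here $N=3M$ and $B=O(t^{M+1})$. If $|s|=M$, then every $z_a$ equals $\sgn(s)$. Hence
\begin{equation}\label{eq:top}
[x^{M-1}]G=(-4)^{M-1}\Pr(|s|=M)\le0 .
\end{equation}
Computing the same coefficient as a residue at $t=0$, by \eqref{eq:FG}, we find
\[
[x^{M-1}]G=[t^0]\,\frac{tx'G}{x^M}
=\frac{9}{2\cdot27^M}\,[t^{M-1}]\ \frac{A(t)}{1-9t^2}\cdot\frac{1-3t}{(1-t)^{2M}} .
\]
The last factor has positive coefficients through degree $M-1$, since $(2M+l-1)/l>3$ for $l\le M-1$. The right side is therefore positive, contradicting \eqref{eq:top}.
\end{proof}

\subsection{Long codes over $GF(4)$}

The case $\ell=2$ above used only the top coefficient of $G$. We now use Taylor coefficients of order about $n/6.9$, taken at a point slightly to the left of $x=0$. Fix
\[
\alpha=0.452,\qquad\epsilon=0.000185,\qquad t_0=0.0172,\qquad t_1=0.3879,
\]
and let $\eta=-x(-\epsilon)$, so that $0<\eta<0.01$. Direct expansion gives $f^3\cdot(x+\eta)=\kappa\,(t+\epsilon)Q(t)$, where $\kappa=27/(1-3\epsilon)^3$ and
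\[
Q(t)=(1+\epsilon)^2-2(1-22\epsilon+9\epsilon^2)t+(1+9\epsilon)^2t^2 .
\]
On $\Re t>-1/3$ define
\[
h(t)=f^\alpha\,(t+\epsilon)\,Q(t),\qquad\mu(t)=t\,h'(t)/h(t).
\]
Let $\Gamma_r$ be the circle with diameter $[-\min(r,\frac14),\,r]$. We parametrize it by the angle $\varphi$ at its centre, with $\varphi=0$ at $t=r$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:contour}
We have $x(t_0)<x(t_1)$, $\mu(t_1)<0$ and $0<\mu(t_0)<0.283\,(3+\alpha)$. Moreover, there are $r_0\in(\epsilon,t_0)$ and $c>0$ such that $\mu$ is strictly decreasing on $[r_0,t_0]$ and
\begin{equation}\label{eq:modulus}
|h(t)|\ge h(r)\,e^{c(1-\cos\varphi)}\qquad(t\in\Gamma_r,\ \ r_0\le r\le t_1).
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:long}
There is an $n_0$ such that each coordinate of a Hermitian self-dual code over $GF(4)$ of length $n\ge n_0$ is covered by a codeword of weight less than $0.283\,n$.
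\end{theorem}

\begin{proof}
It suffices to treat the first coordinate. We construct a linear functional $\Lambda$ of $(A,B)$ that is non-positive by Lemma~\ref{lem:taylor}, although it gives a positive coefficient to every $A_\nu$ and to every $B_\nu$ of high weight.

\emph{Step 1: the functional.} Fix $\xi$ with $x(t_0)+\eta<\xi<x(t_1)+\eta$. For an even integer $p\ge2$ put
\[
R(x)=\Big(\frac\xi{x+\eta}\Big)^p+\Big(\frac{x+\eta}2\Big)^p,\qquad
a(t)=tx'R(x(t))+\frac{9t}{2f},\qquad b(t)=tx'R(x(t))-\frac3{2f}.
\]
As $p\to\infty$, $R(x(t))$ tends uniformly to $\infty$ on $[r_0,t_0]$ and to $0$ on $[1/9,t_1]$. Also $tx'R\ge0$ on $[r_0,1/9]$. We may therefore fix $p$, independently of $n$, so that
\begin{equation}\label{eq:signs}
a>0\ \text{ on }[r_0,t_1],\qquad b>0\ \text{ on }[r_0,t_0].
\end{equation}
Fix $t_*\in(r_0,t_0)$ and put $x_*=x(t_*)$. Let $j$ be the least even integer with $(3+\alpha)j\ge N$, and put $\sigma=(3+\alpha)j-N\in[0,7)$. Integrating over a large circle in the $x$-plane, define
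\[
\Lambda=\frac1{2\pi i}\oint\Big[\Big(R(x)+\frac{j^{-2}}{x-x_*}\Big)F(x)+G(x)\Big]\frac{dx}{(x+\eta)^j}.
\]

\emph{Step 2: $\Lambda\le0$.} Since $j$ and $p$ are even, in the notation of Lemma~\ref{lem:taylor} we have
\[
\Lambda=-\xi^p\beta_{j+p-1}-2^{-p}\beta_{j-p-1}
+j^{-2}\sum_{l\ge j}(-1)^l\beta_l\,(x_*+\eta)^{l-j}+\gamma_{j-1}.
\]
For large $n$ we have $j-p-1\ge n/7$, because $j\ge n/6.904$. Also $0<x_*+\eta<1$. Lemma~\ref{lem:taylor} then gives
\[
\Lambda\le\Big(-\tfrac52\big(\tfrac54\big)^p+\tfrac53+1\Big)\beta_j\le0 .
\]

\emph{Step 3: $\Lambda$ in terms of the weights.} The equation $x(t)=x_*$ has three positive roots. Two of them exceed $t_1$, since $x(t_1)>x_*$. The roots of $Q$ have real part above $0.99$. So on and inside $\Gamma_{t_1}$, the function $x(t)$ takes the values $x_*$ and $-\eta$ only at $t_*$ and $-\epsilon$. Both points lie inside $\Gamma_{t_0}$, and $x'$ vanishes at neither. Residues are unchanged by a local change of variable, so \eqref{eq:FG} gives
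\begin{equation}\label{eq:expand}
\kappa^j\Lambda=\sum_{\nu=0}^N A_\nu\big(I_\nu(a)+j^{-2}J_\nu\big)
+\sum_{\nu=0}^N B_\nu\big(I_\nu(b)+j^{-2}J_\nu\big),
\end{equation}
where
\[
I_\nu(g)=\frac1{2\pi i}\oint_{\Gamma_{t_0}}\frac{t^\nu}{h(t)^j}\,f^\sigma g(t)\,\frac{dt}t,\qquad
J_\nu=\frac1{2\pi i}\oint_{\Gamma_{t_0}}\frac{t^\nu}{h(t)^j}\,\frac{f^\sigma x'(t)\,dt}{x(t)-x_*}.
\]
Write $E_\nu(r)=r^\nu h(r)^{-j}$. The integrand of $J_\nu$ has residue $f(t_*)^\sigma E_\nu(t_*)\ge E_\nu(t_*)$ at $t_*$. Below, $g$ is $a$ or $b$, and all estimates are uniform in $\nu$ and $\sigma$.

\emph{Step 4: the range $0\le\nu\le j\mu(r_0)$.} Since $\mu(t_1)<0$, there is an $r\in[r_0,t_1]$ with $\mu(r)=\nu/j$. If $\nu>j\mu(t_0)$, we choose $r$ in $[r_0,t_0]$. Move the contour of $I_\nu(g)$ to $\Gamma_r$. There $|t|\le r$, so \eqref{eq:modulus} gives
\[
|t^\nu h(t)^{-j}|\le E_\nu(r)\,e^{-cj(1-\cos\varphi)} .
\]
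As a function of $\varphi$, the exponent $(\nu/j)\log t-\log h(t)$ has zero derivative at $\varphi=0$. Its second derivative there is real, and is at most $-c$ by the last bound. Its higher derivatives are bounded near $\varphi=0$, uniformly in $r$. Substituting $\varphi=y/\sqrt j$ and using dominated convergence, we obtain
\[
I_\nu(g)=j^{-1/2}E_\nu(r)\,\big(K g(r)+o(1)\big),
\]
where $K=K(r,\sigma)$ lies between two positive constants.

Move the contour of $J_\nu$ to $\Gamma_{r'}$, where $r'\in[r_0,t_1]$ satisfies $|r'-r|\le2/j$ and $|r'-t_*|\ge1/j$. If $r'<t_*$ this adds the positive residue at $t_*$, and otherwise it adds nothing. On the new contour $|x-x_*|^{-1}=O(j)$, and $E_\nu(r')=O(E_\nu(r))$. Hence $j^{-2}J_\nu\ge-O(j^{-1})E_\nu(r)$.

By \eqref{eq:signs}, for large $n$ the coefficient of $A_\nu$ in \eqref{eq:expand} is positive. So is the coefficient of $B_\nu$ when $\nu>j\mu(t_0)$.

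\emph{Step 5: the range $\nu>j\mu(r_0)$.} Moving both contours to $\Gamma_{r_0}$ gives
\[
I_\nu(g)+j^{-2}J_\nu\ge j^{-2}E_\nu(t_*)-O(E_\nu(r_0)).
\]
Because $\mu$ is strictly decreasing on $[r_0,t_*]$,
\[
\log\frac{E_\nu(t_*)}{E_\nu(r_0)}=j\int_{r_0}^{t_*}\Big(\frac\nu j-\mu(r)\Big)\frac{dr}r\ge c'j
\]
for a constant $c'>0$. So the coefficients of both $A_\nu$ and $B_\nu$ are positive for large $n$.

Since $A_0=1$ and $\Lambda\le0$, equation \eqref{eq:expand} now forces $B_\nu>0$ for some $\nu\le j\mu(t_0)$. The corresponding codewords have weight $2\nu\le n\,\mu(t_0)/(3+\alpha)+4$. By Lemma~\ref{lem:contour}, this is less than $0.283\,n$ for large $n$.
\end{proof}

\subsection{Bounds on distance for $M_3$-codes}

An $[[n,k,d]]$ $M_3$-code with $k\ge1$ is given by a Hermitian self-orthogonal subspace $S\subset GF(4)^n$ of dimension $(n-k)/2$, and $d$ is the least weight in $S^\perp\setminus S$. The code may be degenerate, that is, $S$ may contain non-zero words of weight below $d$. For $k=0$, $d$ is the minimum distance of $S$.

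\begin{corollary}\label{cor}
\begin{enumerate}
\item Every $[[n,k,d]]$ $M_3$-code with $n\ge n_0$ has $d<0.283\,n$.
\item Every $[[12m-1,k,d]]$ $M_3$-code has $d\le4m-1$.
\item Every Hermitian self-orthogonal $[12m-1,6m-1]$ code over $GF(4)$ has minimum distance at most $4m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k=0$, part 1 follows at once from Theorem~\ref{thm:long}. Let $k\ge1$, and choose $e\in\{1,2\}$ with $e\equiv n\equiv k\pmod2$. Let $v_1,\dots,v_k$ represent an orthonormal basis of $S^\perp/S$. Adjoin $e$ new coordinates at the front, with unit vectors $u_1,\dots,u_e$. Then $S$, the vectors $u_l+v_l$ for $l\le e$, and the vectors $v_{e+1}+v_{e+2},\dots,v_{k-1}+v_k$ span a self-dual code $C$ of length $n+e$. A word of $C$ covering the first coordinate restricts to a word of $S^\perp\setminus S$, so it has weight at least $d+1$. Theorem~\ref{thm:long} gives $d+1<0.283(n+2)$, which proves part 1. Theorem~\ref{thm:exact} gives part 2.

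For part 3, use the same extension with $k=e=1$, so that $A$ is the enumerator of $S$. Put $M=2m$ and suppose $A=1+O(t^{M+1})$. We have $[x^M]F=\frac12(-4)^M\Pr(|s|=M)$, so the equality in \eqref{eq:top} gives $[x^M]F+2[x^{M-1}]G=0$. By \eqref{eq:FG}, this relation reads
\[
[t^M]\ \frac{(1-3t)A-2B}{(1-t)^{2M+1}}=0 .
\]
The contribution of $A$ is $\binom{3M}{M}-3\binom{3M-1}{M-1}=0$. Hence $B=O(t^{M+1})$, which contradicts Theorem~\ref{thm:exact}.
\end{proof}

Kalra and Prakash \cite{KP} proved part 2 for non-degenerate codes with $k=1$. They checked the degenerate case and part 3 by computer for lengths up to $215$, and conjectured both in general. Part 2 can also be deduced by combining their theorem with Rains's analysis of equality in the shadow bound \cite{Shadow}.

\section{Discussion}\label{sec:discussion}

The obstruction at length $12m$ holds for unimodular Eisenstein lattices and for codes over every ring $\Eis/(\ell)$. Over $GF(4)$, the full distribution of outcomes in the magic basis gives more than the success probability does: it excludes every relative distance from $0.283$ upwards for long codes.

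We have not computed $n_0$, and we do not claim that $0.283$ is optimal. In particular, Theorem~\ref{thm:long} does not decide individual short lengths, such as the existence of a self-dual $[34,17,12]$ code. The proof of Lemma~\ref{lem:gkp} needs the Hermitian structure, so it does not exclude extremal $3$-modular lattices that lack one. It would be interesting to find an analogue of Theorem~\ref{thm:long} for lattices, using the whole photon-number distribution in place of the vacuum probability.

\appendix
\section{Proof of Lemma~\ref{lem:contour}}\label{app}

Substitution in the definitions gives the following values, each with error less than $10^{-5}$. Logarithms are natural.
\[
\begin{array}{rclcrcl}
x(t_0)&=&0.38572,&\quad&x(t_1)&=&0.38738,\\
\mu(t_0)&=&0.97670,&&\mu(t_1)&=&-0.00035,\\
\log h(t_0)&=&-4.06358,&&\log|h(-t_0)|&=&-4.06328,\\
\log h(t_1)&=&-1.56869,&&\log|h(-\frac14)|&=&-1.56829.
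\end{array}
\]
Since $0.283\,(3+\alpha)=0.976916$, the first assertions of the lemma follow. The roots $\zeta,\bar\zeta$ of $Q$ satisfy $\Re\zeta>0.99$ and $|\Im\zeta|<0.11$.

\emph{The two real points of $\Gamma_r$.} The function $\log h$ is concave on $[0,t_1]$. This is clear for the factors $f^\alpha$ and $t+\epsilon$, and $(\log Q)''=-2\Re(\zeta-t)^{-2}<0$ on that interval. The tangent line at $t_1$ therefore gives
\begin{equation}\label{eq:quarter}
\log h(r)\le\log h(t_1)+|\mu(t_1)|<\log|h(-\tfrac14)|\qquad(0\le r\le t_1).
\end{equation}
For $\epsilon<r<1/3$ put
\[
\Phi(r)=\tfrac12\log\frac{|h(-r)|}{h(r)}
=2\Re\artanh(r/\zeta)-\alpha\artanh(3r)-\artanh(\epsilon/r).
\]
The last term, with its sign, is concave. The first two terms together form an odd power series whose coefficients of degree $l\ge3$ are negative, because $2|\zeta|^{-l}<\alpha3^l$. So $\Phi$ is concave. By the table $\Phi(t_0)>0$, and by \eqref{eq:quarter} $\Phi(\frac14)>0$. Choose $r_0\in(\epsilon,t_0)$ with $\Phi(r_0)>0$. Then $\Phi>0$ on $[r_0,\frac14]$. Together with \eqref{eq:quarter} and compactness, this gives a constant $c>0$ with
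\begin{equation}\label{eq:ends}
\log|h(-\min(r,\tfrac14))|\ge\log h(r)+2c\qquad(r_0\le r\le t_1).
\end{equation}

\emph{The rest of the circle.} Write $t=t_c+\rho e^{i\varphi}$ on $\Gamma_r$, where $0\le t_c<0.07$ and $\rho<0.32$. We claim that $\log|h(t)|$ is a concave function of $y=\cos\varphi$. Both $|f|^2$ and $|t+\epsilon|^2$ are positive affine functions of $y$, so their logarithms are concave.

Next put $w=(\zeta-t_c)/\rho$ and $y_0=(w+w^{-1})/2$. The identity
\[
(e^{i\varphi}-w)(e^{-i\varphi}-w)=2w(y_0-y)
\]
shows that $|Q(t)|$ is a constant multiple of $|y_0-y|$. We have $\Re w>2.8$ and $|\Im w|<0.12\Re w$. Hence
\[
|\Im y_0|\le0.06\Re w<\tfrac12\Re w-1\le\Re y_0-y .
\]
So the second derivative of $\log|y_0-y|$, which is $-\Re(y_0-y)^{-2}$, is negative. This proves the claim.

Concavity between $y=-1$ and $y=1$ turns \eqref{eq:ends} into \eqref{eq:modulus}. Finally, for $r\le\frac14$ the circle $\Gamma_r$ is centred at $0$. Comparing second derivatives of the logarithms in \eqref{eq:modulus} at $\varphi=0$ gives $-r\mu'(r)\ge c$, so $\mu$ is strictly decreasing on $[r_0,t_0]$. \qed

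\begin{thebibliography}{99}
\bibitem{BK} S. Bravyi and A. Kitaev, Universal quantum computation with ideal Clifford gates and noisy ancillas, \emph{Phys. Rev. A} 71 (2005), 022316.
\bibitem{Rall} P. Rall, Signed quantum weight enumerators characterize qubit magic state distillation, arXiv:1702.06990.
\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor and N. J. A. Sloane, Quantum error correction via codes over $GF(4)$, \emph{IEEE Trans. Inf. Theory} 44 (1998).
\bibitem{MOSW} F. J. MacWilliams, A. M. Odlyzko, N. J. A. Sloane and H. N. Ward, Self-dual codes over $GF(4)$, \emph{J. Combin. Theory A} 25 (1978).
\bibitem{KP} A. R. Kalra and S. Prakash, Invariant theory, magic state distillation, and bounds on classical codes, arXiv:2501.10163.
\bibitem{PZ} S. Prakash and M. Zurel, Applications of invariant theory for CSS codes, arXiv:2612.22713.
\bibitem{Sloane} N. J. A. Sloane, Codes over $GF(4)$ and complex lattices, \emph{J. Algebra} 52 (1978).
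\bibitem{Feit} W. Feit, Some lattices over $\mathbb Q(\sqrt{-3})$, \emph{J. Algebra} 52 (1978).
\bibitem{SSP} R. Scharlau and R. Schulze-Pillot, Extremal lattices, in \emph{Algorithmic Algebra and Number Theory}, Springer, 1999.
\bibitem{KT} E. Kubischta and I. Teixeira, An elementary obstruction to extremal modular lattices, arXiv:2612.22402.
\bibitem{Rains} E. M. Rains, New asymptotic bounds for self-dual codes and lattices, \emph{IEEE Trans. Inf. Theory} 49 (2003).
\bibitem{Aal} M. Aaltonen, A new upper bound on nonbinary block codes, \emph{Discrete Math.} 83 (1990).
\bibitem{AL} A. Ashikhmin and S. Litsyn, Upper bounds on the size of quantum codes, \emph{IEEE Trans. Inf. Theory} 45 (1999).
\bibitem{ZC} Y.-X. Zhang and J.-L. Chen, The first and second linear programming bounds for quantum codes and their spectral improvements, arXiv:2611.35732.
\bibitem{Queb} H.-G. Quebbemann, Modular lattices in Euclidean spaces, \emph{J. Number Theory} 54 (1995).
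\bibitem{GKP} D. Gottesman, A. Kitaev and J. Preskill, Encoding a qubit in an oscillator, \emph{Phys. Rev. A} 64 (2001), 012310.
\bibitem{RVZ} F. Rodriguez Villegas and D. Zagier, Square roots of central values of Hecke $L$-series, in \emph{Advances in Number Theory}, Oxford University Press, 1993.
\bibitem{BV} C. Bachoc and B. Venkov, Modular forms, lattices and spherical designs, \emph{Monogr. Enseign. Math.} 37 (2001).
\bibitem{Shadow} E. M. Rains, Quantum shadow enumerators, \emph{IEEE Trans. Inf. Theory} 45 (1999).
\end{thebibliography}

\end{document}
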